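# A Short Proof That Unhinged Triplet Loss Tolerates Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le and Odobez showed that, under 1-1 sampling, a minimizer of the unhinged triplet risk remains a minimizer under uniform label noise. They require a bound on the noise rate, and a minimizer that is optimal for the positive and the negative pairs separately. We give a short proof by symmetry. Exchanging the positive and the negative sample cancels everything except a multiple of the clean risk, and the multiplier is a sum of squares. The proof computes no corruption probabilities and needs neither requirement. The original analysis approximates the sampler by fixed pair weights. We also prove that version, in two formulas, with its exact noise threshold.

## 1. Introduction

Triplet loss [2] trains an embedding by comparing an anchor with one sample that has the same label and one that does not. A wrong label affects many comparisons at once, and it also changes which comparisons are made.

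The main theorem of Le and Odobez [1, Proposition 1] says that the loss without its hinge nevertheless keeps its minimizer under uniform noise. Their proof splits triplets into pairs and enumerates the ways in which a pair label can flip. It then bounds a difference of risks and simplifies for a large number $K$ of classes. We ask:

*Can the guarantee be seen without working out how often a pair is corrupted?*

It can. We prove the theorem both for the sampler itself and for the approximation used in [1]. The two proofs are independent of each other and rely on no outside result.

- For the sampler itself, the noisy risk is a nonnegative multiple of the clean risk plus a constant, at every noise rate $p$ (Proposition 1).
- For the approximation, the minimizer is preserved whenever $p\le(1-\frac1K)\big(1-\frac1{\sqrt{K+1}}\big)$. This is the bound $1-\epsilon(K)$ of [1] made explicit (Proposition 2).

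Le and Odobez also extend their bound informally to hinged losses, by modeling the hinge as a change of weights. We recover the two resulting thresholds for fixed weights. We do not claim them for the hinged losses themselves, for reasons given in Sections 5 and 6.

## 2. Related work

In classification, Ghosh, Kumar and Sastry [3] prove tolerance for symmetric losses by showing that the noisy risk is an affine function of the clean one. The unhinged loss was studied from this viewpoint by van Rooyen, Menon and Williamson [4]. For bipartite ranking, Charoenphakdee, Lee and Sugiyama [5] remove the unwanted terms by adding each comparison to its reverse. Our cancellation step applies their idea to triplets.

For embeddings, the closest work after [1] is that of Cui, Zhang, Liu and Wang [6]. They decompose a noisy contrastive risk into a multiple of the clean risk and an additional term. That term is constant for the unhinged triplet loss, which gives a population analogue of Proposition 1. In their model, negatives are drawn independently and without regard to labels. Here the training set is fixed and a negative must have a different observed label, so its distribution depends on the noise in the whole set.

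We handle this dependence by introducing a second anchor, in the spirit of the two-copy proof of Chebyshev's correlation inequality. The identity (4) below is known, and appears in matrix form in [7, Lemma 4.1].

## 3. Preliminary

### 3.1. Deep embedding learning

As in the proof in [1], the training set $\{(x_i,y_i)\}$ has $K\ge2$ classes of $s\ge2$ samples each. An embedding $f(\cdot\,;\theta)$ takes values in the unit sphere, and $\theta$ ranges over an arbitrary set. Put
$$d_{ij}=\|f(x_i;\theta)-f(x_j;\theta)\|_2 .$$
Pairs and triplets are ordered and consist of distinct samples. A triplet $(a,b,c)$ is *true* if $y_a=y_b\ne y_c$. The positive and negative sums are
$$\mathcal S^+=\sum_{y_i=y_j}d_{ij},\qquad \mathcal S^-=\sum_{y_i\ne y_j}(2-d_{ij}).$$

We write $F\doteq G$ when $F-G$ does not depend on $\theta$. The proof in [1] divides each risk by a fixed number $Z>0$, which we omit.

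### 3.2. Label noise

The observed labels $\hat y_i$ are independent. Each equals $y_i$ with probability $1-p$, and equals each other label with probability $p/(K-1)$.

## 4. Triplet loss under label noise

The statement to be proved is the following.

**Theorem** (Le and Odobez). *Under 1-1 sampling, suppose that $\theta^*$ minimizes the clean unhinged triplet risk, and also each of $\mathcal S^+$ and $\mathcal S^-$. Then $\theta^*$ minimizes the noisy risk if $p<1-\epsilon(K)$, where $\epsilon(K)\to0$ as $K\to\infty$.*

In [1], the bound on $p$ and the uniform choice of negatives enter in the course of the proof. Section 6 shows that an arbitrary choice of negatives would not do.

### 4.1. Unhinged triplet loss and 1-1 sampling

**Definition 1.** The *unhinged triplet loss* with margin $\alpha$ is $l^U(a,b,c)=2+\alpha+d_{ab}-d_{ac}$.

**Definition 2.** For each pair $(a,b)$ with $\hat y_a=\hat y_b$, *1-1 sampling* draws one $c$ uniformly among the samples with $\hat y_c\neq\hat y_a$, if there are any. Let $W_{abc}$ be the probability, over the noise and the sampling, that $(a,b,c)$ is drawn. The noisy risk is
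$$\hat R=\sum_{a,b,c}W_{abc}\,l^U(a,b,c),$$
and the clean risk $R$ is the case $p=0$.

**Proposition 1.** *For every $p\in[0,1]$ there is a $\rho\ge0$ with $\hat R\doteq\rho R$. Hence every minimizer of $R$ minimizes $\hat R$. Unless $p=1-1/K$, we have $\rho>0$, and the two risks have the same minimizers.*

*Proof.* Call a permutation of the samples a *symmetry* if it maps classes onto classes. Symmetries preserve $W$, because the noise treats all labels alike and the sampler only tests labels for equality.

Group each triplet $(a,b,c)$ with $(a,c,b)$. Up to a constant, the two contribute
$$(W_{abc}-W_{acb})(d_{ab}-d_{ac})$$
to $\hat R$. If both or neither of $b,c$ lie in the class of $a$, then some symmetry fixes $a$ and exchanges $b$ and $c$, so the contribution is zero. Each remaining group contains exactly one true triplet, and any two true triplets are related by a symmetry. So $\kappa=W_{abc}-W_{acb}$ is the same for all true triplets, and
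$$\hat R\doteq\kappa\sum_{(a,b,c)\text{ true}}(d_{ab}-d_{ac}).\tag{1}$$

To find the sign of $\kappa$, fix a true triplet $(a,b,c)$. For a label $u$, let $X_i=\mathbf 1[\hat y_i=u]$, and let $m$ count the samples whose observed label is not $u$. With the convention $0/0=0$, we have $W_{abc}=\sum_u\mathbb E[X_aX_b(1-X_c)/m]$. Hence
$$\kappa=\sum_u\mathbb E\,\frac{X_a(X_b-X_c)}{m}.\tag{2}$$

Choose $a'\ne c$ in the class of $c$, and add to (2) the same formula for the true triplet $(a',c,b)$. The numerator becomes $(X_a-X_{a'})(X_b-X_c)$. Whenever it is nonzero, exactly two of these four samples have observed label $u$. Then $m=2+M$, where $M$ counts the *other* samples whose observed label is not $u$.

The variables $X_a-X_{a'}$, $X_b-X_c$ and $M$ are independent, and the first two have the same mean. Therefore
$$2\kappa=\sum_u\big(\Pr[\hat y_b=u]-\Pr[\hat y_c=u]\big)^2\;\mathbb E\,\frac1{2+M}\;\ge\;0.\tag{3}$$
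This vanishes only if $\hat y_b$ and $\hat y_c$ have the same distribution, that is, if $p=1-1/K$. In particular, the value $\kappa_0$ of $\kappa$ at $p=0$ is positive. By (1), we may take $\rho=\kappa/\kappa_0$. ∎

### 4.2. The weighted pair-wise approximation

The calculations in [1] replace the sampler by the following model.

**Definition 3.** A pair costs $d_{ij}$ if its observed labels agree, and $(2-d_{ij})/K$ otherwise. The noisy risk $\hat R_w$ is the expected total cost. The clean risk is $R_w=\mathcal S^++\mathcal S^-/K$.

Put
$$\lambda=1-\frac{Kp}{K-1},\qquad Q=\frac{(K+1)\lambda^2-1}{K}.$$
Since $|\lambda|\le1$, we have $Q\le1$.

**Proposition 2.** *For every $p\in[0,1]$,*
$$\hat R_w\doteq Q\,R_w+\frac{1-Q}{K}\,\mathcal S^+ .$$
*Hence a common minimizer of $R_w$ and $\mathcal S^+$ minimizes $\hat R_w$ whenever $Q\ge0$, and in particular whenever*
$$p\le\Big(1-\frac1K\Big)\Big(1-\frac1{\sqrt{K+1}}\Big).$$

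*Proof.* We have $\Pr[\hat y_i=u]=\lambda\mathbf 1[y_i=u]+(1-\lambda)/K$. Multiply by the same expression for $j$ and sum over $u$. With $\delta_{ij}=\mathbf 1[y_i=y_j]$, this gives
$$\Pr[\hat y_i=\hat y_j]=\lambda^2\delta_{ij}+\frac{1-\lambda^2}{K}.\tag{4}$$
The coefficient of $d_{ij}$ in $\hat R_w$ is therefore
$$\frac{(K+1)\Pr[\hat y_i=\hat y_j]-1}{K}=Q\,\frac{(K+1)\delta_{ij}-1}{K}+\frac{1-Q}{K}\,\delta_{ij},$$
which is its coefficient in $QR_w+\frac{1-Q}K\mathcal S^+$. ∎

This is the theorem in the form analyzed in [1], with no assumption needed on $\mathcal S^-$. The identity also gives their quantitative bound
$$\hat R_w(\theta^*)-\hat R_w(\theta)\le Q\,\big(R_w(\theta^*)-R_w(\theta)\big).$$

Our $Q$ is the same number as theirs. By (4), negative and positive pairs flip with probabilities $q_{-1}=(1-\lambda^2)/K$ and $q_1=(K-1)q_{-1}$. Their $Q$ is the smaller of $1-(1+\frac1K)q_1$ and $1-(K+1)q_{-1}$, which is the latter. (The formula for $q_1$ in [1] has $\frac2{K-1}$ in place of $\frac1{K-1}$. This slip does not change the minimum.)

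### 4.3. Triplet loss and mining weights

To model mining, [1] lets the weights vary. Let $l_{ij}$ be $d_{ij}$ if $y_i=y_j$, and $2-d_{ij}$ otherwise.

**Proposition 3.** *Let a pair cost $h_{ij}d_{ij}$ if its observed labels agree, and $h_{ij}w_{ij}(2-d_{ij})$ otherwise. Suppose the weights are fixed, with $h_{ij}>0$ and $\gamma\le Kw_{ij}\le C$, where $0<\gamma\le1$. If*
$$p\le\Big(1-\frac1K\Big)\bigg(1-\sqrt{1-\frac{\gamma K}{K+C}}\bigg),\tag{5}$$
*then, up to a constant, the noisy risk is a nonnegative combination of the $l_{ij}$. It is minimized by any $\theta^*$ that minimizes $\sum l_{ij}$ over each group of pairs sharing the same $(\delta_{ij},h_{ij},w_{ij})$.*

*Proof.* Write $q=(1-\lambda^2)/K$ and drop the indices. By (4), the coefficient of $l$ is $h\,[1-(K-1)(1+w)q]$ if $\delta=1$, and $h\,[w-(1+w)q]$ if $\delta=0$. Condition (5) gives $q\le\gamma/(K+C)$, so
$$(1+w)q\le\gamma/K\le\min(w,1/K).$$
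The coefficients are thus nonnegative, and they are constant on each group. ∎

When the weights depend only on the observed pair label, the hypothesis says exactly that $\theta^*$ minimizes $\mathcal S^+$ and $\mathcal S^-$. Taking $\gamma=1/\eta$ and $C=\eta$ turns (5) into the threshold $1-\sqrt{1-1/\eta}-\epsilon(K)$ of [1].

## 5. Marginal loss under label noise

The unhinged marginal loss of a pair with observed pair label $t=\pm1$ is $2+\alpha+(d_{ij}-\beta)t$. As noted in [1], its values on the two pairs of a drawn triplet add up to $l^U$ plus a constant. Proposition 1 therefore holds for this loss as well.

Pair by pair, the loss differs from $d_{ij}$ or $2-d_{ij}$ by a constant, so Propositions 2 and 3 also carry over. The weights used in [1] are $\eta^+_{ij}$ and $\eta^-_{ij}/K$, with $\gamma=\min\eta^-_{ij}/\max\eta^+_{ij}\le1$. For bounded $C$, condition (5) becomes their threshold $1-\sqrt{1-\gamma}-\epsilon(K)$.

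Their statement about local minimizers of the *hinged* marginal loss rests on a residual condition that they leave unproved. We do not prove that statement.

## 6. Discussion

**What the proof saves.** The argument in [1] has thirteen displayed formulas, in addition to the case analysis for $q_{\pm1}$ and a supplementary derivation. Proposition 1 needs one cancellation and one square. It uses no auxiliary pair loss, flip probabilities, comparison of minimizers or large-$K$ estimate. Proposition 2 stays closer to the original strategy, but replaces the case analysis and the chain of inequalities by one identity.

**Where the extra hypotheses come from.** Each triplet contributes one distance with a plus sign and one with a minus sign. The weights $1$ and $1/K$ keep this balance only approximately, and the theorem's extra hypotheses compensate for the error.

For those weights, $Q\ge0$ cannot be weakened. Take orthonormal vectors $v_0,\dots,v_K$, and let $f_D$ send class $k$ to
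$$\sqrt{1-D^2/2}\;v_0+(D/\sqrt2)\,v_k,\qquad 0\le D\le\sqrt2 .$$
Distinct classes are at distance $D$, and $\mathcal S^+=0$. In this family, $D=\sqrt2$ minimizes $R_w$ and $\mathcal S^\pm$. If $Q<0$, it is the unique maximizer of $\hat R_w$.

The next three examples show that the theorem does not hold under broader readings.

**Arbitrary 1-1 rules.** Let $K\ge4$, list the samples class by class, and always choose the first observed negative. Consider a model with two embeddings: $\theta^*$ gives $f_{\sqrt2}$, and $\theta$ differs only by sending class $K$ to $v_{K-1}$. Their clean risks are equal, and $\theta^*$ minimizes $\mathcal S^\pm$.

A pair joining the last two classes is used as a positive with probability of order $p$. It is used as a negative only if all samples of the first two classes share one observed label, which has probability $O(p^2)$. So $\theta$ has strictly smaller noisy risk for all small $p>0$.

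**Weights that vary between pairs.** In Proposition 3, minimizing the clean risk and $\mathcal S^\pm$ would not suffice. Let $K\ge3$ and $h_{ij}=1$. Use weight $w$ between classes 1 and 2, and $w'>w$ elsewhere. Again take two embeddings, with $\theta^*$ giving $f_{\sqrt2}$. Obtain $\theta$ by shortening the distance between classes 1 and 2 by $tw'$ and lengthening that between classes 1 and 3 by $tw$. This is possible for small $t>0$, since the Gram matrix stays positive definite.

The clean risk and $\mathcal S^+$ are unchanged, while $\mathcal S^-$ grows by some $\Delta>0$. By the coefficients in the proof of Proposition 3, the noisy risk falls by $q\Delta$, which is positive for every $p>0$.

**The hinge.** Consider the loss $[d_{ab}-d_{ac}+\alpha]_+$ with $0<\alpha<\sqrt2$, on the family $f_D$ with $\alpha\le D\le\sqrt2$. A true triplet costs $0$, a triplet with $y_a=y_c\ne y_b$ costs $D+\alpha$, and every other triplet costs $\alpha$. So $D=\sqrt2$ minimizes the clean risk and $\mathcal S^\pm$.

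Under uniform sampling, and under the random semi-hard mining of [1], the drawing probabilities do not depend on $D$. For $0<p<1$, triplets of cost $D+\alpha$ are drawn with positive probability. The noisy risk is then strictly increasing in $D$, and the minimizer is lost.

## 7. Conclusion

With equal class sizes and uniform 1-1 sampling, uniform label noise only rescales and shifts the expected unhinged triplet risk. Symmetry gives the form of this relation, and a sum of squares gives its sign. This proves the theorem of Le and Odobez without its noise bound or its separate optimality condition. Their weighted version follows from a single identity for the probability that two observed labels agree.

## References

[1] N. Le and J.-M. Odobez. Theoretical guarantees of deep embedding losses under label noise. arXiv:1812.02676, 2018.

[2] F. Schroff, D. Kalenichenko, and J. Philbin. FaceNet: A unified embedding for face recognition and clustering. In *CVPR*, 2015.

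[3] A. Ghosh, H. Kumar, and P. S. Sastry. Robust loss functions under label noise for deep neural networks. In *AAAI*, 2017. arXiv:1712.09482.

[4] B. van Rooyen, A. K. Menon, and R. C. Williamson. Learning with symmetric label noise: The importance of being unhinged. In *NIPS*, 2015. arXiv:1505.07634.

[5] N. Charoenphakdee, J. Lee, and M. Sugiyama. On symmetric losses for learning from corrupted labels. In *ICML*, 2019. arXiv:1901.09314.

[6] J. Cui, Y.-G. Zhang, H. Liu, and Y. Wang. An inclusive theoretical framework of robust supervised contrastive loss against label noise. arXiv:2501.01130, 2025.

[7] J. Cui, W. Huang, Y. Wang, and Y. Wang. Rethinking weak supervision in helping contrastive learning. In *ICML*, 2023. arXiv:2306.04160.
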